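# How Large Can Clusters Be? A Sharp Boundary for Score-Based Cluster-Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Sasaki and Wang (2025) derive the limit law of the cluster-robust t-statistic from the tails of the coefficient's cluster score, assuming that the design has the same stability index as the score. We determine how far this assumption can be relaxed. Consider $G$ i.i.d. clusters whose sizes $N_g$ have a finite mean, under a unit-level moment condition. Let the score be attracted to an $\alpha$-stable law, $1<\alpha\le2$, with norming constants $A_G$. For any joint law of size and score, the limit law and the consistency of the residual-based cluster score bootstrap hold in all regressions with that law if and only if $\max_gN_g^2/(GA_G)\to0$ in probability. For a finite-variance score, this means $P(N_g>t)=o(t^{-4/3})$. If the ratio is not bounded in probability, there is a difference-in-means regression in which the conventional and bootstrap tests reject a true null with probability tending to one along a subsequence. In that case, if errors are only required to be orthogonal to the regressors, no estimator always attains the rate predicted by the score. This remains true with bounded data and a bounded score.

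## 1 Introduction

Cluster-robust (CR) inference treats the estimation error of a regression coefficient as an average of independent cluster scores. When some clusters are very large, these scores can have infinite variance. Chiang, Sasaki and Wang (2025, henceforth CSW) show that the t-statistic is then governed by the stability index $\alpha$ of the score, and is asymptotically normal exactly when $\alpha=2$. They propose a cluster score (CS) bootstrap, which resamples a small fraction of the clusters while holding the Gram matrix fixed.

CSW assume that the score and the entries of the cluster Gram matrix have the same index, and they regard this as a matter of notation. The two indices can differ for ordinary reasons. A comparison within clusters removes cluster-wide shocks from the score of the treatment coefficient. The intercept entry of the Gram matrix, however, is still the cluster size $N_g$. How much heavier than the score can the cluster sizes be?

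We answer this question for i.i.d. clusters under Assumption 1 below. Let $A_G$ be the norming constant for a sum of $G$ scores. The answer depends only on the ratio

$$\max_{g\le G}N_g^2\,\big/\,(GA_G).$$

1. **The boundary.** Fix the joint law of size and score. The limit law of CSW and the consistency of the CS bootstrap, computed from residuals, hold in every regression with that law if and only if the ratio vanishes in probability (Theorem 1).
2. **Failure beyond it.** If the ratio is not bounded in probability, there is one fixed regression on an intercept and a binary regressor in which the conventional and bootstrap tests falsely reject with probability tending to one along a subsequence. This holds for every resample size $b$ with $b\to\infty$ and $b/G\to0$, including data-driven ones (Theorem 2).
3. **A lower bound for all methods.** In the same case, if only the unconditional moment condition is imposed, no estimator has error $O_p(A_G/G)$ in all models with the given size distribution and score rate (Theorem 3).

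Table 1 gives the leading case. The critical exponent $4/3$ lies inside the range of 1 to 1.5 that CSW cite for city sizes.

| | $\beta>4/3$ | $\beta=4/3$ | $1<\beta<4/3$ |
|---|---|---|---|
| Normal limit and consistent CS bootstrap in every model | Yes | No | No |
| Guaranteed rate of OLS | $G^{-1/2}$ | $G^{-1/2}$ | $G^{-2(1-1/\beta)}$ |
| Some estimator is $\sqrt G$-consistent in every model | Yes | Yes | No: the OLS rate is optimal |

*Table 1: Models satisfying Assumption 1 with a finite-variance score and a given size distribution with $P(N_g>t)\sim ct^{-\beta}$.*

**Relation to the Literature:** With total sample size $n$, the regression theory of Hansen and Lee (2019) requires $\max_gN_g=o(n^{1/2})$. Their variance-adjusted conditions, and those of Djogbenou, MacKinnon and Nielsen (2019), allow larger clusters when the score variance diverges. For a finite-variance score we obtain $\max_gN_g=o_p(n^{3/4})$ and show that it cannot be weakened. Those papers allow non-identically distributed clusters, which we do not.

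Kojevnikov and Song (2023) prove impossibility results for a mean when a cluster holds a nonvanishing share of the sample. Here the largest share always vanishes. The slow rates in Devroye et al. (2016) and Tajdini et al. (2026) come from noise with infinite variance, whereas our lower bound holds with a bounded score. Sasaki and Wang (2022) and Yomakou, Taamouti and Tsyawo (2026) handle large clusters by reweighting; see Remark 3.

Several ideas are borrowed.

- A remainder equal to a product of two estimation errors is familiar from semiparametric theory (Newey, 1994).
- Ritov and Bickel (1990) showed that a finite information bound need not imply root-$n$ estimability.
- Our constructions hide rare events, as in Bahadur and Savage (1956), and superpose perturbations at widely separated sample sizes, as in Devroye (1983).
- The limit theory of self-normalized sums is due to Logan et al. (1973), LePage, Woodroofe and Zinn (1981), and Giné, Götze and Mason (1997). For its bootstrap counterpart, see Arcones and Giné (1989) and Hall and LePage (1996).

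## 2 The Model

Cluster $g$ has $N_g\ge1$ units and satisfies $Y_g=X_g\theta+U_g$. The parameter of interest is $\delta=r'\theta$. Write

$$M_g=X_g'X_g,\quad S_g=X_g'U_g,\quad Q=E[M_g],\quad v=Q^{-1}r,\quad Z_g=\|M_g\|+\|S_g\|,$$

with Euclidean norms. We call $\psi_g=v'S_g$ *the score*. It is the influence function of $\delta$.

**Assumption 1.**

(i) The clusters are i.i.d., $\mu=E[N_g]<\infty$, $Q$ is positive definite, and $E[S_g]=0$.

(ii) $E[Z_g^2\mid N_g]\le CN_g^2$ for some constant $C$.

(iii) The score is nondegenerate and lies in the domain of attraction of an $\alpha$-stable law, $\alpha\in(1,2]$.

Part (ii) holds under arbitrary dependence within clusters if each unit's regressors and error have bounded fourth moments given $N_g$. No stability index is assigned to the design.

A bar denotes an average over clusters. Let $\hat\theta$ be the OLS estimator, and put $\hat\delta=r'\hat\theta$, $\hat Q=\bar M$, $\hat v=\hat Q^{-1}r$, $\hat S_g=X_g'(Y_g-X_g\hat\theta)$ and $\hat\psi_g=\hat v'\hat S_g$. The CR t-statistic is

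$$T=\frac{\hat\delta-\delta}{\hat\sigma},\qquad \hat\sigma^2=G^{-2}\sum_g\hat\psi_g^2 .$$

By part (iii), there is a regularly varying function $A$ of index $1/\alpha$ such that

$$\Big(A_G^{-1}\sum_g\psi_g,\ A_G^{-2}\sum_g\psi_g^2\Big)\xrightarrow{d}(\xi,\Upsilon).\tag{2.1}$$

See Appendix B for details. Let $J$ be the distribution function of $\xi/\sqrt\Upsilon$. This is the limit law in CSW, and it is standard normal when $\alpha=2$.

The CS bootstrap draws $b$ clusters uniformly with replacement. With $\sum^*$ denoting a sum over the draws, define

$$\Delta^*=\hat Q^{-1}b^{-1}\sum\nolimits^*\hat S_g,\qquad T^*=\frac{\sum^*\hat\psi_g}{\{\sum^*(\hat\psi_g-\hat v'M_g\Delta^*)^2\}^{1/2}} .$$

Let $\hat L_{G,b}$ be the distribution function of $T^*$ given the data. Undefined statistics are set to zero. A resample size $b$, possibly data-dependent, is *admissible* if $b\to\infty$ and $b/G\to0$ in probability.

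**Remark 1 (Use of residuals).** This is the CSW algorithm applied to the OLS residuals. Their printed formula resamples $X_g'Y_g$, which adds $\hat Q^{-1}(b^{-1}\sum^*M_g-\hat Q)\hat\theta$ to $\Delta^*$. That term changes when a multiple of a regressor is added to the outcome, although $T$ does not. We remove it, and all our statements concern the version above. ▲

## 3 The Boundary of Score-Based Inference

### 3.1 Heuristic Discussions

The estimation error is exactly

$$\hat\delta-\delta=\bar\psi+(\hat v-v)'\bar S.\tag{3.1}$$

The first term has order $A_G/G$. Each factor in the second can be as large as the sample share of the largest cluster, even if that cluster has a small score. The linear approximation is therefore safe when $(\max_gN_g/G)^2$ is negligible relative to $A_G/G$.

A simple random-effects design shows the second term taking over. Let $X_{gi}=(1,W_{gi})'$ with $W_{gi}=\pm1$, and let $\delta$ be the slope. Draw independently a size $N_g$, a nondegenerate centered effect $\tau_g\in[-1,1]$, fair signs $\epsilon_{gi}$, and one of two equally likely types.

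- In a *balanced* cluster, half the units have $W_{gi}=1$, with a fair coin for an odd unit. The errors are $U_{gi}=\tau_g+\epsilon_{gi}$.
- In an *unbalanced* cluster, the $W_{gi}$ are conditionally i.i.d. with mean $\tau_g$. The errors are $U_{gi}=\epsilon_{gi}$.

The data are bounded and $E[U_g\mid X_g]=0$. The score has finite variance, so $\alpha=2$.

**Proposition 1 (A random-effects example).** *In this design, let $P(N_g>t)\sim ct^{-\beta}$ with $1<\beta<4/3$. Then*

$$T\xrightarrow{d}-\frac{T_1T_2}{\sqrt{T_1^2+T_2^2}},$$

*where $T_1,T_2$ are independent copies of the limiting self-normalized sum of the $N_g\tau_g$. If $\tau_g$ is symmetric, the limit has variance at most $1/2$. For any fixed critical value, the limiting rejection probability of the two-sided test can be made arbitrarily close to one by choosing $\beta$ near one and $\tau_g$ suitably skewed.*

The limit has the algebraic form of Sobel's (1982) statistic for a product. The proof is in Appendix A.3.

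### 3.2 Formal Theory

Let $\Pi$ be the joint law of $(N_g,\psi_g)$ in some model satisfying Assumption 1. Let $\mathbf P(\Pi)$ be the set of all models satisfying Assumption 1 with this joint law. Define

$$D_G=(GA_G)^{1/2},\qquad \kappa=\frac{2\alpha}{\alpha+1},\qquad \Lambda=\limsup_{G\to\infty}\,G\,P(N_g>D_G).$$

The function $D$ is regularly varying of index $1/\kappa$, and $1<\kappa<\alpha$. By Lemma 2, $\Lambda=0$ if and only if $\max_gN_g=o_p(D_G)$. Likewise, $\Lambda<\infty$ if and only if $\max_gN_g=O_p(D_G)$. The tail of $N_g$ need not be regularly varying.

**Theorem 1 (Necessary and sufficient condition).** *For every such $\Pi$, the following are equivalent.*

*(i) $\Lambda=0$.*

*(ii) $T\xrightarrow{d}J$ in every model in $\mathbf P(\Pi)$.*

*(iii) $\sup_t|\hat L_{G,b}(t)-P(T\le t)|\xrightarrow{p}0$ in every model in $\mathbf P(\Pi)$, for every admissible $b$.*

*If $\Lambda>0$, then (ii) and (iii) fail in a regression on an intercept and one binary regressor. This regression satisfies $E[U_g\mid X_g]=0$ whenever $E[\psi_g\mid N_g]=0$, and it has bounded errors whenever $\psi_g/N_g$ is bounded.*

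The proof is in Appendices A.2 and A.5.

When $A_G$ is proportional to $G^{1/\alpha}$, condition (i) reads $P(N_g>t)=o(t^{-\kappa})$. In a regression with an intercept, the common-index assumption gives $N_g$ the index $\alpha$. Theorem 1 lowers the permitted tail exponent to anything above $2\alpha/(\alpha+1)$. No weaker condition on the joint law of size and score suffices.

**Theorem 2 (Complete loss of size control).** *If $\Lambda=\infty$, there are a model in $\mathbf P(\Pi)$, of the kind described in Theorem 1, and a sequence $G_j\to\infty$ along which:*

*(a) $G^2\hat\sigma^2/\sum_g\psi_g^2\xrightarrow{p}1$;*

*(b) $T\xrightarrow{p}-\infty$;*

*(c) for every admissible $b$ and every $a\in(0,1)$, the $a$-quantile of $\hat L_{G,b}$ is $O_p(1)$.*

*Hence the two-sided tests with normal or CS bootstrap critical values reject the true value with probability tending to one along $G_j$.*

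The proof is in Appendix A.6. The standard error is what the score predicts. The failure comes from the product in (3.1), which acts as a bias that the standard error does not register.

**Remark 2 (What the score of one coefficient does not show).** Take $\psi_g$ to be a fair sign independent of $N_g$, with $P(N_g>t)\sim ct^{-\beta}$ and $1<\beta<4/3$. Theorem 2 applies, although the score and the data are bounded and the errors are conditionally centered. The heavy tails lie in the design and in the intercept coordinate of $S_g$. ▲

## 4 A Lower Bound for All Methods

We next ask whether another estimator can recover the rate $A_G/G$. Let $\mathbf M(\Pi)$ consist of the models satisfying Assumption 1 that have the size distribution of $\Pi$, and whose score has index $\alpha$ and norming constants proportional to $A_G$. The procedures below may be randomized and may use knowledge of $\Pi$.

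**Theorem 3 (Attainable rates).** *Let $d_G\to\infty$ with $d_G=o(G)$, and put $\rho_G=(d_G/G)^2$.*

*(a) Suppose that $\max_gN_g/d_G$ is not bounded in probability. If intervals $I_G$ have length $O_p(\rho_G)$ in every model in $\mathbf M(\Pi)$, then in some fixed model in $\mathbf M(\Pi)$,*

$$\liminf_{G\to\infty}P(\delta\in I_G)=0 .$$

*Moreover, no estimator of $\delta$ has error $O_p(\rho_G)$ in every model in $\mathbf M(\Pi)$. Regressions on three group indicators suffice for both claims. If the score is bounded under $\Pi$, these regressions can be taken to have bounded outcomes and a bounded score.*

*(b) Suppose that $d$ is regularly varying with index in $(1/2,1)$ and that $\max_gN_g=O_p(d_G)$. Then $\hat\delta-\delta=O_p(A_G/G+\rho_G)$ in every model in $\mathbf M(\Pi)$.*

The proof is in Appendix A.7. The lower bound is pointwise: the unfavorable model does not change with $G$.

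Taking $d_G=D_G$ shows that *an estimator with error $O_p(A_G/G)$ throughout $\mathbf M(\Pi)$ exists if and only if $\Lambda<\infty$.* If $P(N_g>t)\asymp t^{-\beta}$ with $1<\beta<\kappa$, part (b) applies with $d_G=G^{1/\beta}$, and part (a) applies to every divergent $d_G=o(G^{1/\beta})$. Thus OLS attains the rate $G^{-2(1-1/\beta)}$, and no rate of smaller order is attainable throughout the class.

**Remark 3 (The exogeneity condition).** The models used for Theorem 3 are required to satisfy only $E[S_g]=0$, a relaxation that CSW explicitly allow. It is the relevant condition when $\theta$ is a projection coefficient for the population of units. Under $E[U_g\mid X_g]=0$, weighting clusters by $1/N_g$ preserves $\theta$ and restores the $\sqrt G$ rate (Sasaki and Wang, 2022). Theorems 1 and 2 concern unweighted OLS and apply under either condition. ▲

## 5 Summary

Under Assumption 1, the law of the score is guaranteed to determine the limit of the CR t-statistic exactly when the squared share of the largest cluster is negligible relative to $A_G/G$. The same condition characterizes guaranteed consistency of the residual-based CS bootstrap. When that ratio is not bounded in probability, both tests can fail completely along a subsequence. In the projection model, no other estimator then restores the first-order rate in all cases.

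## Appendix A: Mathematical Proofs

Facts (F1)–(F3) are stated in Appendix B. For scalars $x_g$, write $[x]_p=(\sum_g|x_g|^p)^{1/p}$ and $[x]_2^*=(\sum^*x_g^2)^{1/2}$. Let $\phi_p(x)=\min(x,x^p)$, and let $P_G$ be the empirical measure. Stochastic orders of bootstrap quantities refer to the joint law of the data and the draws.

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $(B_i,Z_i)_{i\le m}$ be i.i.d. with $\|B_i\|\le Z_i$. For $d>0$ and $p\in[1,2]$, suppose $\omega=mE\phi_p(Z_1/d)<\infty$. Then*

$$E\Big\|\sum_i(B_i-EB_i)\Big\|\le d(2\omega+\omega^{1/2}),\qquad E\Big(\sum_iZ_i^p\Big)^{1/p}\le d(\omega+\omega^{1/p}).$$

*Proof.* Split each term according to whether $Z_i>d$. For the large terms, use the triangle inequality and $mE[Z_1;Z_1>d]\le d\omega$. For the others, use Jensen's inequality together with $mE[Z_1^2;Z_1\le d]\le d^2\omega$ and $mE[Z_1^p;Z_1\le d]\le d^p\omega$. ∎

**Lemma 2.** *Let $d$ be continuous, strictly increasing and regularly varying of index $1/k$, where $1<k<p\le2$. Put $\Lambda_d=\limsup_GGP(N_g>d_G)$. Then*

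$$\limsup_G\,GP(N_g>xd_G)=x^{-k}\Lambda_d\quad\text{for all }x>0.\tag{A.1}$$

*Consequently, $\max_gN_g$ is $o_p(d_G)$ if and only if $\Lambda_d=0$, and $O_p(d_G)$ if and only if $\Lambda_d<\infty$. Under Assumption 1(ii), there is also a constant $C'$ with*

$$\limsup_G\,GE\phi_p(Z_g/d_G)\le C'\Lambda_d .$$

*Proof.* The inverse $d^{\leftarrow}$ is regularly varying of index $k$. By monotonicity, the left side of (A.1) equals $\limsup_{t\to\infty}d^{\leftarrow}(t/x)P(N_g>t)$, which gives (A.1). The claims on the maximum follow from $P(\max_gN_g\le t)=\{1-P(N_g>t)\}^G$.

Conditional Jensen inequalities bound $E\phi_p(Z_g/d_G)$ by a constant times $E\phi_p(N_g/d_G)$. Moreover,

$$GE\phi_p(N_g/d_G)=\frac{G}{d_G^p}\int_0^{d_G}pt^{p-1}P(N_g>t)\,dt+\frac G{d_G}\int_{d_G}^\infty P(N_g>t)\,dt .$$

By (F2), the limit superior of this expression is at most $\Lambda_d\{p/(p-k)+1/(k-1)\}$. ∎

From now on, fix $p\in(\kappa,\alpha)$. Dominated convergence gives $GE\phi_p(N_g/G)\to0$, so Lemma 1 yields

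$$[N]_p=o_p(G).\tag{A.2}$$

Part (c) of the next lemma is classical for deterministic $b$. We prove it in order to cover data-dependent $b$.

**Lemma 3.** *Let $b$ be admissible.*

*(a) Suppose that $mE\phi_2(Z_g/d_m)\to0$ as $m\to\infty$. If data-dependent vectors satisfy $\|B_g\|\le Z_g$ for all $g$ with probability tending to one, then $\sum^*(B_g-\bar B)$ and $[Z]_2^*$ are $o_p(d_b)$.*

*(b) If data-dependent scalars satisfy $[e]_p=O_p(A_G)$, then $\sum^*(e_g-\bar e)$ and $[e]_2^*$ are $o_p(A_b)$.*

*(c) The conditional law of $(A_b^{-1}\sum^*(\psi_g-\bar\psi),\,A_b^{-2}\sum^*\psi_g^2)$ converges weakly, in probability, to that of $(\xi,\Upsilon)$.*

*Proof.* For (a) and (b), apply Lemma 1 conditionally on the data. In (a), use exponent 2. By (F3), $\omega$ is at most $O_p(1)$ times $mE\phi_2(Z_g/d_m)$ evaluated at $m=b$, so $\omega=o_p(1)$. In (b), use exponent $p$. By (F2) and $p<\alpha$,

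$$\omega\le \frac bG\,\frac{[e]_p^p}{A_b^p}=O_p\Big(\frac bG\,\frac{A_G^p}{A_b^p}\Big)=o_p(1).$$

For (c), fix $(s,t)$ and let $f(x)=e^{isx+itx^2}-1-isx$. Let $P$ integrate over $\psi$ with $b$ held fixed, and put

$$z=1+is\bar\psi/A_b+P_Gf(\psi/A_b),\qquad z_0=1+Pf(\psi/A_b).$$

The conditional characteristic function is $z^be^{-isb\bar\psi/A_b}$. By (2.1), $z_0^b$ converges in probability to the characteristic function of $(\xi,\Upsilon)$. Also $b\bar\psi/A_b=o_p(1)$ by (F2). Since $|z|,|z_0|\le1$, we have $|z^b-z_0^b|\le b|z-z_0|$. It remains to show that $b(P_G-P)f(\psi/A_b)=o_p(1)$.

For $L\ge1$, use a smooth cutoff to write $f=f_1+f_2$. Here $f_1$ is supported on $[-2L,2L]$, $f_1(0)=0$ and $|f_1'(x)|\le C_L|x|$, while $|f_2(x)|\le C'(|x|-L/2)_+$ with $C'$ free of $L$. By (F3), the contribution of $f_2$ is at most $O_p(1)\,bP(|\psi|/A_b-L/2)_+$, where the $O_p(1)$ factor is free of $L$. By (F1), this is arbitrarily small for large $L$.

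Choose a deterministic $\bar b=o(G)$ with $P(b\le\bar b)\to1$, and put $a_G=(G\bar b)^{-1/2}$. Then $Ga_G\to\infty$ and $\bar ba_G\to0$. Integrate by parts on each half-line and apply (F3) to $\pm\psi$. This bounds the contribution of $f_1$ by

$$o_p(1)\,bP\min(\psi^2/A_b^2,4L^2)+O_p(\bar ba_G),$$

which is $o_p(1)$ by (F1). ∎

### A.2 Proof of Theorem 1: Sufficiency

Let $\Lambda=0$. Lemmas 1 and 2 give

$$\|\hat Q-Q\|+\|\bar S\|=o_p(D_G/G),\qquad [Z]_p=o_p(D_G).$$

Thus $\hat v-v$ and $\hat\theta-\theta$ are $o_p(D_G/G)$. Since $D_G^2/G=A_G$, equation (3.1) yields $G(\hat\delta-\delta)=\sum_g\psi_g+o_p(A_G)$. Next,

$$e_g:=\hat\psi_g-\psi_g=(\hat v-v)'S_g-\hat v'M_g(\hat\theta-\theta)$$

satisfies $[e]_2\le[e]_p\le o_p(D_G/G)[Z]_p=o_p(A_G)$. Together with (2.1), this proves (ii).

Since $\sum_g\hat S_g=0$, we have $\bar e=-\bar\psi$. Lemma 3(b) therefore gives

$$\sum\nolimits^*\hat\psi_g=\sum\nolimits^*(\psi_g-\bar\psi)+o_p(A_b),\qquad[\hat\psi-\psi]_2^*=o_p(A_b).$$

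Apply Lemma 3(a) with $B_g=\hat S_g$ and $d=D$. It gives $\Delta^*=o_p(D_b/b)$ and $[Z]_2^*=o_p(D_b)$, so $[\hat v'M\Delta^*]_2^*=o_p(A_b)$. Lemma 3(c) and the continuity of $J$ now yield $\sup_t|\hat L_{G,b}(t)-J(t)|\xrightarrow p0$. With (ii), this proves (iii). ∎

### A.3 Regressions with One Binary Regressor

Consider a model satisfying Assumption 1 with $X_{gi}=(1,W_{gi})'$, $W_{gi}=\pm1$ and $r=(0,1)'$. Neither $T$ nor $T^*$ depends on $\theta$, so set $\theta=0$. Define

$$H_g=\sum_iW_{gi},\quad R_g=\sum_iU_{gi},\quad h=\bar H/\bar N,\quad u=\bar R/\bar N,\quad n=G\bar N,$$

and suppose that $E[H_g]=0$. Then $Q=\mu I$ and $S_g=(R_g,\mu\psi_g)'$. The OLS slope and intercept are

$$\hat\delta=\frac{\mu\bar\psi/\bar N-hu}{1-h^2},\qquad\hat\theta_0=u-h\hat\delta .$$

Put $\tilde v=(-h,1)'/\mu$ and $\tilde\psi_g=\tilde v'\hat S_g$. Then $\hat v=\tilde v\,\mu/\{\bar N(1-h^2)\}$, and the scalar factor tends to one in probability. This factor cancels from $T$ and $T^*$, so

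$$T=\frac{\sum_g\psi_g-(\sum_gH_g)(\sum_gR_g)/(\mu n)}{[\tilde\psi]_2}.\tag{A.3}$$

The first coordinate of $\hat S_g$ is $\hat R_g=R_g-\hat\theta_0N_g-\hat\delta H_g$. Direct substitution gives

$$\mu\tilde\psi_g=\mu\psi_g-hR_g-(u-2h\hat\delta)H_g+\{hu-(1+h^2)\hat\delta\}N_g .$$

Since $|H_g|\le N_g$, it follows that

$$[\tilde\psi-\psi+(hR+uH)/\mu]_p+|h|[\hat R-R]_p=O_p(\mathcal E),\qquad \mathcal E=(|\bar\psi|+|hu|)[N]_p.\tag{A.4}$$

**Lemma 4.** *Suppose that $[\tilde\psi-\psi]_p+|h|[\hat R]_p=O_p(A_G)$ along a subsequence. Write $\Delta^*=(\Delta_0^*,\Delta_1^*)'$. Along that subsequence, for every admissible $b$,*

$$T^*=\frac{\sum^*(\psi_g-\bar\psi)+o_p(A_b)}{[\psi-H\Delta_0^*/\mu]_2^*+o_p(A_b)},\qquad \Delta_0^*=\frac{\sum^*\hat R_g}{b\bar N}+o_p(A_b/b)=o_p(1).$$

*Proof.* Both $\tilde\psi_g$ and $\hat R_g$ sum to zero over the sample. By Lemma 3(b), the quantities

$$\sum\nolimits^*\tilde\psi_g-\sum\nolimits^*(\psi_g-\bar\psi),\qquad[\tilde\psi-\psi]_2^*,\qquad h\sum\nolimits^*\hat R_g$$

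are all $o_p(A_b)$. Lemma 3(c) then gives $\Delta_1^*=b^{-1}\sum^*\hat\psi_g=O_p(A_b/b)$.

The first row of $\hat Q\Delta^*=b^{-1}\sum^*\hat S_g$ reads $\Delta_0^*=\sum^*\hat R_g/(b\bar N)-h\Delta_1^*$. Hence $h\Delta_0^*=O_p(A_b/b)$. Lemma 3(a) with $d_m=m$ shows that $\sum^*\hat R_g$ and $[N]_2^*\le[Z]_2^*$ are $o_p(b)$. This proves the claim about $\Delta_0^*$. Finally,

$$\mu\tilde v'M_g\Delta^*=H_g\Delta_0^*-N_gh\Delta_0^*+(N_g-hH_g)\Delta_1^* .$$

The last two terms have bootstrap norm $O_p(A_b/b)[N]_2^*=o_p(A_b)$. ∎

**Proof of Proposition 1.** The variable $N_g\tau_g$ is attracted to a $\beta$-stable law with tail balance $w=E[(\tau_g)_+^\beta]/E|\tau_g|^\beta$. Up to centered terms with finite variance, $H_g=N_g\tau_g1\{\text{unbalanced}\}$ and $R_g=N_g\tau_g1\{\text{balanced}\}$.

Given the types, these leading terms form two independent samples, each of size $G/2+o_p(G)$. Hence, for a suitable $d_G\propto G^{1/\beta}$, the pairs $(\sum_gH_g/d_G,[H]_2^2/d_G^2)$ and $(\sum_gR_g/d_G,[R]_2^2/d_G^2)$ converge jointly to i.i.d. pairs $(\xi_1,\Upsilon_1)$ and $(\xi_2,\Upsilon_2)$ as in (F1). The leading terms have disjoint supports, so $\sum_gH_gR_g=o_p(d_G^2)$.

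Because $\beta<4/3$, we have $\sqrt G=o(d_G^2/G)$. Thus $\sum_g\psi_g$ and $[\psi]_2$ are $o_p(d_G^2/G)$, and so is $\mathcal E$ by (A.2). Equations (A.3) and (A.4) give

$$T\xrightarrow d-\xi_1\xi_2/(\xi_1^2\Upsilon_2+\xi_2^2\Upsilon_1)^{1/2}.$$

This is the stated limit, with $T_i=\xi_i/\sqrt{\Upsilon_i}$.

If $\tau_g$ is symmetric, the Poisson points have independent fair signs, so $ET_i^2=1$. The square of the limit is at most $(T_1^2+T_2^2)/4$, which gives the variance bound.

For the last claim, let $\tau_g=1$ with probability $\varepsilon\le1/2$, and $\tau_g=-\varepsilon/(1-\varepsilon)$ otherwise. For each $\beta>1$, a small enough $\varepsilon$ gives $w\ge3/4$. Write $\xi_i$ as the compensated sum of the points in $[-1,1]$, plus the sum of the other points, minus $(2w-1)\beta/(\beta-1)$. The two sums and $\Upsilon_i$ remain tight as $\beta\downarrow1$. Hence $T_i\to-\infty$ in probability. The absolute value of the limit is at least $\min_i|T_i|/\sqrt2$, so it diverges as well. ∎

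### A.4 A Construction with a Prescribed Law of Size and Score

The construction uses sample sizes $G_j\uparrow\infty$, probabilities $\pi_j$, positive even integers $K_j$ and integers $m_j\ge2$, indexed by $j\ge2$. They must satisfy

$$4\pi_j\le P(N_g>4K_jm_j),\tag{A.5}$$

$$\pi_{j+1}\le\pi_j/2,\qquad G_j\pi_{j+1}\le1/j,\qquad\log G_{j+1}\ge\max_{i\le j}K_im_i .\tag{A.6}$$

Draw $(N_g,\psi_g)\sim\Pi$. From $N_g$ and independent randomization, generate a uniform variable $V_g$ of which $N_g$ is a nonincreasing function. Toss an independent fair coin. The cluster has *level $j$* if the coin shows heads and $2\pi_j<V_g<4\pi_j$. Levels are mutually exclusive, and level $j$ has probability $\pi_j$. By (A.5), a level-$j$ cluster has $N_g>4K_jm_j$.

Let $\iota_g$ be an independent fair sign if $N_g$ is odd, and zero otherwise. At level $j$, draw independent centered variables $\zeta_g$ and $\zeta_g'$, each equal to $m_j-1$ with probability $1/m_j$ and to $-1$ otherwise. Set

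$$H_g=\iota_g+K_j\zeta_g,\qquad R_g'=K_j\zeta_g' .$$

For a cluster with no level, set $H_g=\iota_g$ and $R_g'=0$. Give $W_{gi}=1$ to the first $(N_g+H_g)/2$ units and $W_{gi}=-1$ to the rest. Finally, put

$$Y_{gi}=U_{gi}=\frac{\mu W_{gi}\psi_g}{N_g}+\frac{R_g'}{N_g+W_{gi}H_g}.$$

The second term is at most $1/3$ in absolute value, and it sums to $R_g'/2$ within each treatment group. Therefore

$$\sum_iW_{gi}U_{gi}=\mu\psi_g,\qquad R_g=R_g'+\mu H_g\psi_g/N_g .$$

Given $N_g$, the variable $H_g$ is centered and independent of $\psi_g$. Also $E[R_g'\mid N_g,H_g]=0$. Thus $Q=\mu I$ and $E[S_g]=0$, and the score is exactly $\psi_g$. Since $Z_g\le3N_g+2\mu|\psi_g|$, the model lies in $\mathbf P(\Pi)$. The claims in Theorem 1 about exogeneity and boundedness follow from the formula for $U_{gi}$.

Now take $G=G_j$. With probability at least $1-2/j$, no sampled cluster has a level above $j$. On that event,

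$$H_g=K_j\zeta_g1\{\text{level }j\}+H_g^\circ,\qquad R_g=K_j\zeta_g'1\{\text{level }j\}+R_g^\circ .$$

Here $H_g^\circ$ is $\iota_g$ plus the terms from levels below $j$, and $R_g^\circ$ is $\mu H_g\psi_g/N_g$ plus the terms from those levels. Both are centered, i.i.d. across clusters, and bounded in absolute value by $\mu|\psi_g|+1+\log G$. Lemma 1 with $d=G^{1/p}\log G$ gives

$$\Big|\sum_gH_g^\circ\Big|+\Big|\sum_gR_g^\circ\Big|+[H^\circ]_p+[R^\circ]_p=O_p(G^{1/p}\log G)=o_p(D_G/\log G),\tag{A.7}$$

where the last step uses $p>\kappa$.

### A.5 Proof of Theorem 1: Necessity

**Step 1: The constant $c_J=\min\{J(-3/4),1-J(3/4)\}$ is positive.** This is clear for $\alpha=2$. For $\alpha<2$, use the Poisson representation in (F1).

If $w>0$, condition on there being exactly one point outside $[-y,y]$, and on that point being positive. As $y\to\infty$, the rest of $\xi$ is $o_p(y)$ and the rest of $\Upsilon$ is $o_p(y^2)$. Thus $\xi/\sqrt\Upsilon\to1$ in conditional probability.

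If $w=0$, condition on there being no point outside $[-y,y]$. As $y\downarrow0$, the compensator sends $\xi$ to $+\infty$, while $\Upsilon\to0$.

Each conditioning event has positive probability, so $J(3/4)<1$. The other tail follows by reflection.

**Step 2: Parameters.** Let $\Lambda>0$ and put $c=9^{-\kappa}\min(\Lambda,1)/8$. For a large constant $x$, to be fixed below, set

$$\lambda=cx^{-\kappa},\qquad m_j=2,\qquad K_j=2\lceil xD_{G_j}/2\rceil,\qquad\pi_j=\lambda/G_j .$$

By (A.1), $GP(N_g>9xD_G)\ge4\lambda$ for infinitely many $G$. We can therefore choose the $G_j$ successively so that (A.5) and (A.6) hold.

Work along $G=G_j$. The number $\nu$ of sampled level-$j$ clusters is asymptotically Poisson with mean $\lambda$. By (A.7), $h$ and $u$ are $O_p(D_G/G)$, and $[H]_p+[R]_p=O_p(D_G)$. By (A.2), $\mathcal E=o_p(A_G)$. In view of (A.4), Lemma 4 applies.

**Step 3: Failure of (ii).** Let $T^\circ=\sum_g\psi_g/[\psi]_2$, which converges in law to $J$. On $\{\nu=0\}$, equations (A.3), (A.4) and (A.7) give $T=T^\circ+o_p(1)$.

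Put $y=x^2/\mu^2$. On $\{\nu=1\}$,

$$\frac{|\sum_gH_g\sum_gR_g|}{\mu n}=yA_G+o_p(A_G),\qquad\frac{[hR+uH]_2}{\mu}=2yA_G+o_p(A_G).$$

If in addition $|\sum_g\psi_g|+[\psi]_2\le yA_G/10$, then $|T|\le11/19+o_p(1)$.

Condition on $\nu=1$. The score $\psi^\dagger$ of the level-$j$ cluster is independent of the other $G-1$ scores. Their joint law is within total variation distance $\lambda$ of that of an unconditioned sample. By (F1),

$$\limsup_jP(|\psi^\dagger|>x^{3/2}A_G\mid\nu=1)\le x^{-3\alpha/2}/\lambda .$$

Consequently, $\limsup_jP(|T|>3/4\mid\nu=1)\le\varepsilon(x)$, where

$$\varepsilon(x)=\lambda+x^{\kappa-3\alpha/2}/c+P\big(|\xi|+\sqrt\Upsilon\ge y/10-2x^{3/2}\big).$$

This tends to zero as $x\to\infty$.

On the other hand, suppose that $\psi^\dagger\ge0$ and that the self-normalized sum of the other scores exceeds $3/4$. Then $T^\circ>3/4$. The reflected statement holds when $\psi^\dagger<0$. Hence

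$$\liminf_jP(|T^\circ|>3/4\mid\nu=1)\ge c_J-\lambda .$$

Since $P(\nu\ge2)\le\lambda^2$ and $J$ is continuous,

$$\limsup_j\{P(|T|>3/4)-P(|T^\circ|>3/4)\}\le\lambda e^{-\lambda}\{\varepsilon(x)+\lambda-c_J\}+\lambda^2 .$$

Fix $x$ so large that the right side is negative. The law of $T$ then stays bounded away from $J$ along $G_j$, so (ii) fails.

**Step 4: Failure of (iii).** Take $b=\lceil\sqrt G\rceil$. The resample contains a cluster of level $j$ or higher with probability at most $2b\pi_j\to0$. Outside that event,

$$[H]_2^*\le\sqrt b\,(1+\log G)=o(D_b),$$

$$\sum\nolimits^*\hat R_g=\sum\nolimits^*(R_g^\circ-\bar R^\circ)+b\bar R^\circ-\sum\nolimits^*(\hat\theta_0N_g+\hat\delta H_g).$$

The first term on the right is $O_p(b^{1/p}\log G)$ by Lemma 1, applied conditionally. The other two are $O_p(bD_G/G)$. All three are $o_p(D_b)$.

Lemma 4 now gives $\Delta_0^*=o_p(D_b/b)$, so $[H\Delta_0^*]_2^*=o_p(A_b)$. By Lemmas 3(c) and 4, $\hat L_{G,b}$ converges uniformly to $J$ in probability along $G_j$. Step 3 shows that the law of $T$ does not, so (iii) fails. ∎

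### A.6 Proof of Theorem 2

In the construction of Appendix A.4, take

$$x_j=(\log j)^{1/2},\qquad m_j=j^2,\qquad K_j=2\lceil x_jD_{G_j}/(2j)\rceil,\qquad\pi_j=j/G_j .$$

Since $\Lambda=\infty$, equation (A.1) gives $GP(N_g>5jx_jD_G)\ge4j$ for infinitely many $G$. Choose the $G_j$ successively so that (A.5) and (A.6) hold. We may also require that $G_j\ge e^j$ and, by (A.2), that $P([N]_p>G_j/j)\le1/j$ at sample size $G_j$.

Work along $G=G_j$. The number of level-$j$ clusters is $j(1+o_p(1))$. With probability at least $1-2/j$, all of them have $\zeta_g=\zeta_g'=-1$. By (A.7), both $\sum_gH_g$ and $\sum_gR_g$ equal $-(1+o_p(1))x_jD_G$, whereas

$$[H]_p+[R]_p=O_p(x_jj^{1/p-1}D_G).$$

It follows that

$$[hR]_p+[uH]_p=O_p(j^{1/p-1}A_G\log j),\qquad\mathcal E=O_p(j^{-1}A_G\log j).$$

Both are $o_p(A_G)$. By (A.4), $[\tilde\psi-\psi]_p+|h|[\hat R]_p=o_p(A_G)$, which proves (a). The numerator in (A.3) equals $-(1+o_p(1))\mu^{-2}A_G\log j$, and the denominator is $O_p(A_G)$. This proves (b).

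For (c), apply Lemma 4. The numerator of $T^*$ is $O_p(A_b)$. To bound the denominator from below, retain only the clusters whose coin showed tails. These have $|H_g|\le1$. With $\psi_g^\sharp=\psi_g1\{\text{tails}\}$,

$$[\psi-H\Delta_0^*/\mu]_2^*\ge[\psi^\sharp]_2^*-\sqrt b\,|\Delta_0^*|/\mu=[\psi^\sharp]_2^*-o_p(A_b).$$

The coin is independent of $\psi_g$. Thus $\psi_g^\sharp$ is centered and satisfies (2.1) with norming constants $2^{-1/\alpha}A_G$. The proof of Lemma 3(c) applies to it and gives $A_b/[\psi^\sharp]_2^*=O_p(1)$.

Hence $T^*=O_p(1)$ under the joint law. By Markov's inequality, every fixed conditional quantile of $T^*$ is $O_p(1)$. ∎

### A.7 Proof of Theorem 3

For (b), replace $d$ by an asymptotically equivalent function that is continuous and strictly increasing. Lemmas 1 and 2, with exponent 2, show that $\hat Q-Q$ and $\bar S$ are $O_p(d_G/G)$. The claim follows from (3.1).

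For (a), the hypothesis provides a constant $c>0$ such that, for every $x$,

$$GP(N_g>xd_G)\ge c\quad\text{for infinitely many }G.\tag{A.8}$$

**Step 1: A perturbation with zero score.** Regress on the indicators of three cells, and let $\delta=\theta_1-\theta_2$. If $q_k$ is the expected number of units per cluster in cell $k$, the score is

$$\frac1{q_1}\sum_{i\in\text{cell }1}(Y_{gi}-\theta_1)-\frac1{q_2}\sum_{i\in\text{cell }2}(Y_{gi}-\theta_2).$$

In the initial model $P_0$, draw $(N_g,\psi_g^\circ)\sim\Pi$. The first unit has outcome $\psi_g^\circ$ and is placed in cell 1 or cell 2 by an independent fair coin. All other units are in cell 3 and have outcome zero. Generate $V_g$ as in Appendix A.4.

To pass from $P_{j-1}$ to $P_j$, choose a positive integer $K_j$, a number $s\in(0,1]$, and a probability $\pi_j$ with

$$2\pi_j\le\min\{\pi_{j-1},P(N_g>4K_j)\},\qquad\pi_0=1.\tag{A.9}$$

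Put $\eta_j=\pi_jK_j$. Let $(q_k,\theta_k)$ be the values under $P_{j-1}$, and define

$$q_1^+=q_1+2\eta_j,\qquad q_2^+=q_2+\eta_j,\qquad\theta_k^+=\theta_k+s\eta_jq_k^+/q_k\quad(k=1,2).$$

In each cluster with $\pi_j<V_g<2\pi_j$, make two changes:

- Move $2K_j$ units from cell 3 to cell 1, and give them outcome $\theta_1^++sq_1^+/2$.
- Move $K_j$ units from cell 3 to cell 2, and give them outcome $\theta_2^++sq_2^+$.

By (A.9), these clusters are large enough and have not been modified before. Substitution shows that $(q_k^+,\theta_k^+)$ are the values under $P_j$. The moved units contribute $K_js-K_js=0$ to the score under $P_j$. Nevertheless, the parameter changes:

$$\delta(P_j)-\delta(P_{j-1})=s\eta_j^2(2/q_1-1/q_2).\tag{A.10}$$

**Step 2: The limit model.** With $K_0=\eta_0=1$, we also require

$$\eta_j\le\frac{2^{-j}}{12\max_{i<j}K_i},\qquad\eta_j^2\le\frac{\eta_{j-1}^2}{32j}.\tag{A.11}$$

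Let $P_\infty$ include all the modifications. The values $(q_k,\theta_k)$ converge to those under $P_\infty$, and the new outcomes are uniformly bounded. At every stage, $q_1,q_2\in[1/2,2/3]$ and $q_3>0$. The last factor in (A.10) therefore lies in $[1,4]$.

After stage $j$, the values $(q_k,\theta_k)$ change by $O(\sum_{i>j}\eta_i)$. Thus, in any later model, the units moved at stage $j$ contribute $O(K_j\sum_{i>j}\eta_i)=O(1)$ to the score, uniformly in $j$.

Under each $P_j$, including $P_\infty$, the score is consequently $\chi_g\psi_g^\circ$ plus a bounded centered term. Here $\chi_g\in\{1/q_1,-1/q_2\}$ is determined by the coin. The score is nondegenerate, because switching the coin changes it by a nonconstant affine function of $\psi_g^\circ$.

If $\psi_g^\circ$ has finite variance, so does the score. Otherwise, the bounded term has sum $O_p(\sqrt G)=o_p(A_G)$. In either case, the score has index $\alpha$ and norming constants proportional to $A_G$. Assumption 1(ii) is inherited from $\Pi$. All these models therefore lie in $\mathbf M(\Pi)$. Their outcomes and scores are bounded if $\psi_g^\circ$ is.

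**Step 3: Choice of stage $j$.** Given $P_{j-1}$, choose $L_j$ such that $P_{j-1}(|I_G|>L_j\rho_G)\le1/j$ for all large $G$. Put $\varepsilon_j=\min(c/2,1/j)$, and choose $x$ with $\varepsilon_j^2x^2>2jL_j$. Set

$$K_j=\lceil xd_{G_j}\rceil,\qquad\pi_j=\varepsilon_j/G_j .$$

Apply (A.8) with $5x$ in place of $x$. Since $d_G\to\infty$ and $d_G=o(G)$, there are arbitrarily large $G_j$ for which (A.9) and (A.11) hold. Fix such a $G_j>G_{j-1}$, large enough for the length bound to apply.

Put $\gamma_j=\eta_j^2/j$, so that $\gamma_j>2L_j\rho_{G_j}$. As $s$ ranges over $\{1/j,2/j,\dots,1\}$, equation (A.10) gives $j$ values of $\delta(P_j)$ that are at least $\gamma_j$ apart. An interval shorter than $\gamma_j/2$ is within distance $\gamma_j/4$ of at most one of them. We can therefore choose $s$ so that

$$P_{j-1}\{\operatorname{dist}(\delta(P_j),I_{G_j})\le\gamma_j/4\}\le2/j .$$

By (A.10) and (A.11),

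$$|\delta(P_\infty)-\delta(P_j)|\le4\sum_{i>j}\eta_i^2\le\gamma_j/4 .$$

Samples of size $G_j$ from $P_{j-1}$ and $P_\infty$ can be coupled to agree except with probability $G_j\sum_{i\ge j}\pi_i\le2/j$. Hence

$$P_\infty\{\delta(P_\infty)\in I_{G_j}\}\le4/j\to0 .$$

**Step 4: Estimators.** Suppose that an estimator $\check\delta$ has error $O_p(\rho_G)$ in every model under consideration. A diagonal argument gives $\ell_G\to\infty$ so slowly that $\ell_Gd_G=o(G)$ and (A.8) holds with $\ell_Gd_G$ in place of $d_G$. The intervals $\check\delta\pm\ell_G^2\rho_G$ have coverage tending to one in every such model. This contradicts Steps 1–3 applied to $\ell_Gd_G$. ∎

## Appendix B: Auxiliary Results from the Literature

**(F1) Stable limits** (Feller, 1971, Section XVII.5; Logan et al., 1973; LePage et al., 1981; Giné et al., 1997). Let $\psi$ be centered, nondegenerate and attracted to an $\alpha$-stable law, $1<\alpha\le2$. Then (2.1) holds for a continuous, strictly increasing function $A$ that is regularly varying of index $1/\alpha$. Moreover, $\Upsilon>0$ almost surely and $J$ is continuous.

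If $\alpha=2$, we normalize so that $\xi\sim N(0,1)$ and $\Upsilon=1$. If $\alpha<2$, we normalize so that $\xi$ is the compensated sum, and $\Upsilon$ the sum of squares, of the points of a Poisson process with intensity

$$\alpha|x|^{-\alpha-1}\{w1_{x>0}+(1-w)1_{x<0}\},\qquad w=\lim_{t\to\infty}\frac{P(\psi>t)}{P(|\psi|>t)} .$$

In both cases, $E|\psi|^p<\infty$ for $0<p<\alpha$. Also $\sqrt G=O(A_G)$, with $\sqrt G=o(A_G)$ if the variance is infinite. Finally,

$$\limsup_GGP(|\psi|>yA_G)\le y^{-\alpha}\quad(y>0),\qquad\sup_GGE\phi_2(|\psi|/A_G)<\infty,$$

$$\lim_{L\to\infty}\limsup_GGE(|\psi|/A_G-L)_+=0 .$$

**(F2) Regular variation** (Bingham, Goldie and Teugels, 1987, Section 1.5). For each $\varepsilon>0$, Potter's bound gives $A_G/A_b\le C_\varepsilon(G/b)^{1/\alpha+\varepsilon}$ for $1\le b\le G$. If $f$ is locally bounded and regularly varying of index $k$, Karamata's theorem gives $\int_1^xf\sim xf(x)/(k+1)$ for $k>-1$, and $\int_x^\infty f\sim xf(x)/(-k-1)$ for $k<-1$.

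**(F3) Empirical tail ratios** (Daniels, 1945; Wellner, 1978). For i.i.d. real variables $x_g$, the ratio $\Gamma_G=\sup_yP_G(x>y)/P(x>y)$, with $0/0=0$, satisfies $P(\Gamma_G>L)\le1/L$. Hence $P_Gf(x)\le\Gamma_GPf(x)$ simultaneously for all continuous, nonnegative, nondecreasing $f$.

If $a_G\to0$ and $Ga_G\to\infty$, the ratio of the uniform empirical distribution function to the identity converges to one in probability, uniformly on $[a_G,1]$. By the quantile transform, with probability tending to one and uniformly in $y$,

$$|P_G(x>y)-P(x>y)|\le o_p(1)P(x>y)+2a_G .$$
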